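# A Short Proof of Asymptotic Normality for Local Solutions of the Ma–Zhu Estimating Equation

Claude

*Autonomous unpublished manuscript*

Ma and Zhu (2012) estimate the central subspace from a product of two kernel regression residuals, and their main theorem asserts that the solution is asymptotically normal. We give a short, self-contained proof based on one matrix identity, conditioning, and a crude maximal inequality. It covers the whole original range of dimensions, kernel orders and bandwidths $h$, with a Lipschitz kernel and second moments only. The solution is taken to be root-$n$ consistent or, under a rank condition, within $o_p(h)$ of the truth. Under the rank condition, consistency suffices if further regularity holds uniformly near the truth. We take the covariates to be bounded and the estimating function to be differentiable in the index. We also require that the edge of the support be negligible. The original statement omits this requirement, and an example shows that it is false without one.

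KEY WORDS: Central subspace; Conditional independence; Double robustness; Estimating equations; Kernel smoothing.

## 1. INTRODUCTION

Sufficient dimension reduction describes the dependence of a response $Y$ on a covariate vector $x$ through a few linear combinations $\beta^{\mathrm T}x$ (Li 1991; Cook 1998). Inverse regression methods estimate the span of $\beta$ under restrictions on the conditional moments of $x$. Ma and Zhu (2012) replaced these restrictions by two nonparametric regressions on $\beta^{\mathrm T}x$. Their Theorem 1 says that estimating the two regressions has no first-order effect on the estimator.

Results of this type are usually proved by expanding the kernel estimators. One linearizes the Nadaraya–Watson ratio, projects the resulting U-statistics, and obtains a uniform rate for the change in each estimator as the index moves. This line of argument descends from Robinson (1988), and Cui and Cheng (2021) use it for a nonlinear version of the Ma–Zhu equation. General uniform expansions with estimated indices are given by Escanciano, Jacho-Chávez, and Lewbel (2014) and Song (2014). Shah and Peters (2020) found that conditional independence makes such expansions unnecessary when the conditioning variable is known. Here that variable is the object being estimated, and the conditional independence is available only at its true value.

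In this article, we keep the smoother intact as an $n\times n$ matrix. The change in the estimating function between $\beta$ and a nearby $b$ is exactly a sum of three inner products. The first is linear in conditionally centered errors, the second is small by the Cauchy–Schwarz inequality, and the third obeys a law of large numbers. Our contributions are the following.

1. We prove the theorem without U-statistics, sharp uniform rates, or regularity assumptions on the regressions at any $b\ne\beta$.
2. Under a rank condition, we derive the root-$n$ rate for solutions within $o_p(h)$ of $\beta$. With an additional uniformity condition, we derive it for all consistent solutions.
3. We show that the printed conditions must be supplemented at the edge of the support, and we give a sufficient supplement.

Section 2 states the result and explains how we read the original. Section 3 presents the identity and relates it to earlier work. Section 4 treats the edge of the support, and Section 5 concludes. The conditions and all proofs are in the Appendix.

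## 2. ESTIMATING THE CENTRAL SUBSPACE: THE LIMIT THEOREM

Let $(x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(x,Y)$. Suppose that, for a $p\times d$ matrix $\beta$,

$$
Y \text{ and } x \text{ are conditionally independent given } U=\beta^{\mathrm T}x. \tag{1}
$$

Fix conformable matrix-valued functions $g(Y,u)$ and $\alpha(x)$. Write $x_{ij}=x_i-x_j$ and $K_h=h^{-d}K(\cdot/h)$. For a $p\times d$ matrix $b$, put

$$
W_{b,ij}=\frac{K_h(b^{\mathrm T}x_{ij})}{\sum_k K_h(b^{\mathrm T}x_{ik})},\qquad g_{b,i}=g(Y_i,b^{\mathrm T}x_i),\qquad \alpha_i=\alpha(x_i).
$$

The Ma–Zhu estimating equation is $S(b)=0$, where

$$
S(b)=\frac1n\sum_{i=1}^n\operatorname{vec}\Big[\Big(g_{b,i}-\sum_jW_{b,ij}g_{b,j}\Big)\Big(\alpha_i-\sum_jW_{b,ij}\alpha_j\Big)\Big].
$$

The corresponding population function is

$$
\psi_b=\operatorname{vec}\big([g(Y,b^{\mathrm T}x)-E\{g(Y,b^{\mathrm T}x)\mid b^{\mathrm T}x\}]\,[\alpha(x)-E\{\alpha(x)\mid b^{\mathrm T}x\}]\big).
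$$

Let $A=E\{\partial\psi_b/\partial\operatorname{vec}(b)^{\mathrm T}\}$ at $b=\beta$, let $B=\operatorname{cov}(\psi_\beta)$, and let $\bar\psi$ be the sample mean of $\psi_\beta$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

A subspace has many bases, so one normalizes $b$ to lie in a set $\Theta$ containing $\beta$. The *rank condition* is that, for some $c>0$,

$$
|A\operatorname{vec}(b-\beta)|\ge c|b-\beta|\quad\text{for all } b\in\Theta \text{ near }\beta. \tag{2}
$$

**Theorem 1.** Assume (1) and conditions (C1)–(C6) of Appendix A.1.

(a) For any $t_n=o(h)$, uniformly in $|b-\beta|\le t_n$,

$$
S(b)=\bar\psi+A\operatorname{vec}(b-\beta)+o_p(n^{-1/2}+|b-\beta|). \tag{3}
$$

(b) Let $\hat\beta\in\Theta$ satisfy $S(\hat\beta)=0$, or merely $S(\hat\beta)=o_p(n^{-1/2})$. Suppose either that $\hat\beta-\beta=O_p(n^{-1/2})$, or that $\hat\beta-\beta=o_p(h)$ and (2) holds. Then

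$$
\sqrt n\,A\operatorname{vec}(\hat\beta-\beta)\to\mathcal N(0,B)\quad\text{in distribution.}
$$

(c) Suppose that (2) holds and that $\Theta$ is an affine space whose dimension equals the number of equations. Then, with probability tending to one, $S$ has a zero in $\Theta$ at distance $O_p(n^{-1/2})$ from $\beta$.

*Remark 1.* Part (b) is the conclusion of Theorem 1 of Ma and Zhu (2012). Conditions (C1)–(C4) are theirs, less two assumptions that we do not need: a density for $x$, and Lipschitz conditional second moments. We read their $h=O(n^{-\kappa})$ as an exact order, since a sufficiently small bandwidth makes every residual zero. We read their density bounds as bounds on a compact support, as Ma and Zhu (2013) state explicitly. Condition (C5) spells out the differentiability of $g$ that the definition of $A$ presupposes.

*Remark 2.* Condition (C6) concerns only those kernel windows that cross the boundary of the support. The customary $O(h^m)$ bias calculation proceeds as though there were no such windows, and under that convention (C6) asks nothing. It is nevertheless a real correction to the printed statement; see Section 4.

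*Remark 3.* The original theorem does not say which solution is meant, although its authors note that there may be several and discuss a rank condition on $A$. Part (b) allows any solution within $o_p(h)$ of $\beta$, a range wider than $O_p(n^{-1/2})$. Farther away, the denominators of $W_b$ depend on the law of $b^{\mathrm T}x$, which must then be controlled separately. The same proof then handles every consistent solution.

**Proposition 1.** Assume (1) and (C1)–(C7). Then (3) holds for every $t_n\to0$. If (2) also holds, the conclusion of Theorem 1(b) holds for every consistent $\hat\beta\in\Theta$ with $S(\hat\beta)=o_p(n^{-1/2})$.

## 3. CONNECTION WITH EXISTING ARGUMENTS

Take $g$ and $\alpha$ to be scalar, and identify a function of one observation with the vector of its $n$ sample values. Let $\langle y,z\rangle=n^{-1}\sum_i y_iz_i$ and $\|z\|^2=\langle z,z\rangle$. We omit the subscript $b$ when $b=\beta$. Put

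$$
\mu(U)=E(g\mid U),\qquad a(U)=E(\alpha\mid U),\qquad \epsilon=g-\mu,\qquad \xi=\alpha-a,
$$

and

$$
R_b=I-W_b,\qquad \Delta=W_b-W,\qquad q_b=R_b^{\mathrm T}R_b\alpha .
$$

Then $S(b)=\langle R_bg_b,R_b\alpha\rangle$. Substituting $g_b=\epsilon+\mu+(g_b-g)$ and $R_b=R-\Delta$ gives

$$
S(b)-S(\beta)=\langle\epsilon,q_b-q_\beta\rangle-\langle R\mu,\Delta\alpha\rangle+\langle R_b(g_b-g)-\Delta\mu,\;R_b\alpha\rangle. \tag{4}
$$

The point of (4) is that $q_b$ depends on the covariates alone, for every $b$. Given the covariates, the first term is an average of independent centered variables with fixed coefficients. The crude Lipschitz constant $O(1/h)$ of these coefficients suffices, because averaging gains a factor $n^{-1/2}$. In the second term, $R\mu=O(h)$ absorbs the factor $1/h$. The third term is already of order $|b-\beta|$, so its limit needs only consistency of the smoother.

Our treatment of $S(\beta)$ is the argument of Shah and Peters (2020, Theorem 6), which is the closest earlier work. Analyzing a smoother through its weights goes back to Stone (1977). Xu et al. (2026) also transpose kernel weights and use conditional centering, for a different single-index score. Lemma 1 is a standard symmetrization bound of Nemirovski's type (Dümbgen et al. 2010) applied on a net. The formula for $A$ is a form of a familiar identity for index models (Newey 1994). What we add is the use of (4) to pass from $\beta$ to $\hat\beta$.

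Ma and Zhu's proof is in their online supplement, which we did not have at hand. As we recall it, it uses one lemma giving uniform rates for increments of the kernel estimators on a root-$n$ neighborhood of $\beta$, and another based on U-statistic projections. Neither lemma is used here.

## 4. THE EDGE OF THE SUPPORT

A density that is bounded away from zero on its support cannot be continuous on all of $\mathbb R^d$. The smoothness in the original conditions can therefore hold only on the support. On that reading, those conditions do not suffice.

**Proposition 2.** Let $x=(X_1,X_2)^{\mathrm T}$ be uniform on $[-\sqrt3,\sqrt3]^2$, and let $Y$ be $X_1$ plus an independent standard normal error. Take $g=Y$, $\alpha=X_1+X_2$, $b=(1,t)^{\mathrm T}$, the Epanechnikov kernel, and $h=n^{-1/7}$. Then (1), (2) and (C1)–(C5) hold with $\beta=(1,0)^{\mathrm T}$. A solution within $o_p(h)$ of $\beta$ exists with probability tending to one, and every such solution satisfies $\sqrt n\,|A\operatorname{vec}(\hat\beta-\beta)|\to\infty$ in probability.

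Here are two settings in which (C6) follows from the other conditions.

- Let the support of $U$ be convex, let $K\ge0$ with $K(0)>0$, and let $\kappa>1/6$. The support fills a fixed fraction of every small ball centered in it, which bounds the denominator below. The edge has volume $O(h)$ and the bias there is $O(h)$, so the integrals in (C6) are $O(h^3)=o(n^{-1/2})$.
- Let $U$ be uniform on a cube, let $a$ and $\mu$ be constant near its boundary, and let the univariate kernel be symmetric with nonnegative integral over every $[0,t]$. Then $K_h*f\ge2^{-d}f$ on the cube and the edge bias vanishes, for any $d$ and $\kappa$.

## 5. DISCUSSION

Double robustness is usually described as a product of two small estimation errors. Under model (1), each residual is also centered given everything used to smooth the other. For $\epsilon$, this remains true whatever index is used in the smoother, and that is why the proof is short.

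The result is local, and it does not assert that a system with more equations than parameters has a solution. As in the original statement, $g$ and $\alpha$ are fixed functions and the bandwidth is deterministic.

## APPENDIX: CONDITIONS AND PROOFS

### A.1. Regularity Conditions and Notation

Let $f$ be the density of $U$ and $\mathcal U$ its support. For a function $z$ of $(x,Y)$, put $r_z(u)=f(u)E(z\mid U=u)$, with value zero outside $\mathcal U$.

**(C1)** $K$ is the product of $d$ copies of a Lipschitz kernel, possibly signed, supported in $[-\ell,\ell]$. This kernel integrates to one, and its moments of orders $1,\dots,m-1$ vanish.

**(C2)** On $\mathcal U$, the functions $f$, $r_\alpha$ and $r_g$ agree with functions whose $m$th derivatives are locally Lipschitz on a neighborhood of $\mathcal U$.

**(C3)** The support of $x$ is compact, and $f$ is bounded above and away from zero on $\mathcal U$. The conditional second moments of $\alpha(x)$ and $g(Y,U)$ given $U$ are bounded.

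**(C4)** $h\asymp n^{-\kappa}$ with $1/(4m)<\kappa<1/(2d)$.

**(C5)** On a ball of fixed radius around $U$, the function $g(Y,\cdot)$ is differentiable, and its derivative is bounded by a square-integrable random variable. We write $\dot g$ for its gradient at $U$.

**(C6)** Let $\mathcal E_h$ be the set of $u\in\mathcal U$ for which $u+[-\ell h,\ell h]^d\not\subset\mathcal U$, and let $\rho_z=K_h*r_z-(r_z/f)\,K_h*f$. For large $n$, $K_h*f\ge c>0$ on $\mathcal E_h$. Moreover, $\int_{\mathcal E_h}|\rho_z|^2=o(n^{-1/2})$ for $z=\alpha,g$.

The last condition is used only in Proposition 1.

**(C7)** For $b$ in a neighborhood of $\beta$, $b^{\mathrm T}x$ has a density $f_b$, and for large $n$, $K_h*f_b\ge c>0$ on its support, uniformly in $b$. For $z$ any of $1$, $\alpha$, $|\alpha|$, $x$ and $x\otimes\dot g$, the function $r_{b,z}(u)=f_b(u)E(z\mid b^{\mathrm T}x=u)$ is bounded. It is also jointly continuous in $(b,u)$ at $(\beta,u_0)$ for almost every $u_0$.

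By (C4), $nh^{2d}/\log n\to\infty$, and both $h^{2m}$ and $(nh^d)^{-1}$ are $o(n^{-1/2})$. On $\mathcal U\setminus\mathcal E_h$, Taylor's formula gives $K_h*f=f+O(h^m)$ and $\rho_z=O(h^m)$ for $z=\alpha,g$. Together with (C6), this yields

$$
\inf_{\mathcal U}K_h*f\ge c,\qquad E|\rho_\alpha(U)|^2+E|\rho_g(U)|^2=o(n^{-1/2}). \tag{A.1}
$$

By (C2) and (C3), $a$ and $\mu$ extend to a neighborhood of $\mathcal U$ with bounded, Lipschitz gradients.

Each coordinate of $S$ is a finite sum of scalar products, so in proving (3) we take $g$ and $\alpha$ to be scalar. We use the notation of Section 3. Products and quotients of sample vectors are taken coordinatewise, and $c,C$ denote positive constants that may change. Put $\delta=b-\beta$. All order statements are uniform on the ball $|\delta|\le t_n$, where $t_n=o(h)$ until Appendix A.4. For a function $L$ on $\mathbb R^d$, let $L_h=h^{-d}L(\cdot/h)$ and

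$$
(T_b^Lz)_i=\frac1n\sum_jL_h(b^{\mathrm T}x_{ij})z_j,\qquad \hat f_b=T_b^K1,\qquad\text{so that } W_bz=T_b^Kz/\hat f_b .
$$

### A.2. Three Lemmas

**Lemma 1.** Let $\zeta_1,\dots,\zeta_n$ be independent random functions on a subset of a fixed ball in $\mathbb R^k$. Suppose that $\zeta_i$ is bounded by $F_i$ and has Lipschitz constant at most $nF_i$, where $EF_i^2\le\sigma^2$. Then

$$
E\sup_\theta\Big|\frac1n\sum_i\{\zeta_i(\theta)-E\zeta_i(\theta)\}\Big|\le C\sigma\sqrt{\frac{\log n}{n}} .
$$

*Proof.* Restricting $\theta$ to an $n^{-2}$-net of $N\le Cn^{2k}$ points costs at most $2\sigma/n$. By symmetrization, we may replace $\zeta_i-E\zeta_i$ by $\zeta_i$ times an independent random sign, at the cost of a factor 2. Given the data, the $N$ signed sums are sub-Gaussian with variance parameter $\sum_iF_i^2$. Their largest absolute value therefore has conditional mean at most $\{2\log(2N)\sum_iF_i^2\}^{1/2}$. Jensen's inequality completes the proof. ∎

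In particular, let $L$ be Lipschitz with compact support and let $Ez^2<\infty$. Taking $F_j=Ch^{-d}|z_j|$ shows that, for $(b,u)$ in any bounded set,

$$
\sup_{b,u}\Big|\frac1n\sum_jL_h(u-b^{\mathrm T}x_j)z_j-E\{L_h(u-b^{\mathrm T}x)z\}\Big|=o_p(1). \tag{A.2}
$$

**Lemma 2.** Put $w=1+|\alpha|$. There is an event, determined by the covariates and with probability tending to one, on which the following hold for all $i$ and all $b,b'$ in the ball:

$$
c\le\hat f_{b,i}\le C,\qquad \sum_j|W_{b,ij}|w_j\le C,\qquad \sum_j|W_{b,ij}-W_{b',ij}|w_j\le C|b-b'|/h .
$$

The last two bounds also hold for the transposed matrices.

*Proof.* Let $H\ge0$ be even, Lipschitz, compactly supported, and equal to one on $[-\ell,\ell]^d$. For $x_0$ in the support of $x$, (A.1) and (C3) give

$$
E K_h\{b^{\mathrm T}(x_0-x)\}\ge c,\qquad E[H_h\{b^{\mathrm T}(x_0-x)\}w]\le C \tag{A.3}
$$

at $b=\beta$. Moving to any $b$ in the ball changes each integrand by at most $Ch^{-d}w|\delta|/h$, and only where $|U-\beta^{\mathrm T}x_0|\le Ch$. The expectations thus change by $O(|\delta|/h)=o(1)$, so (A.3) holds throughout the ball. By (A.2), with probability tending to one, $\hat f_b\ge c$ and $T_b^Hw\le C$ for all such $b$.

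Now $|K|\le CH$ and $|K(v)-K(v')|\le C|v-v'|\{H(v)+H(v')\}$. On this event, therefore, $\hat f_b\le C$ and $|\hat f_b-\hat f_{b'}|\le C|b-b'|/h$ coordinatewise, and

$$
|W_{b,ij}|\le \frac Cn H_h(b^{\mathrm T}x_{ij}),\qquad |W_{b,ij}-W_{b',ij}|\le\frac{C|b-b'|}{nh}\{H_h(b^{\mathrm T}x_{ij})+H_h(b'^{\mathrm T}x_{ij})\}.
$$

The right sides are symmetric in $i$ and $j$. Multiply by $w_j$ and sum. ∎

From now on we work on this event. Since the absolute row and column sums of $W_b$ are bounded, $\|W_bz\|\le C\|z\|$.

**Lemma 3.** Let $Ez^2<\infty$, and let $L$ be bounded and measurable with compact support.

(a) $\|T^Lz-(L_h*r_z)(U)\|^2=O_p\{(nh^d)^{-1}\}$, and $\|T^Lz-r_z(U)\int L\|=o_p(1)$.

(b) If $L$ is Lipschitz, then $\|T_b^Lz-T^Lz\|=o_p(\min\{1,|\delta|/h\})$.

*Proof.* (a) Given observation $i$, the terms $L_h(U_i-U_j)z_j$ with $j\ne i$ are independent with mean $(L_h*r_z)(U_i)$. Since $f$ is bounded, their unconditional second moments are at most $Ch^{-d}Ez^2$. The term $j=i$ adds $O\{(nh^d)^{-2}\}$ to the mean squared error. This proves the first claim. The second follows because $r_z\in L^2(\mathbb R^d)$, so that $L_h*r_z\to r_z\int L$ in $L^2$.

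(b) A Lipschitz function is differentiable almost everywhere; set $\nabla L=0$ at the exceptional points. For $0<\eta\le1$, define

$$
\omega_\eta(v)=\sup_{0<|s|\le\eta}|L(v+s)-L(v)-s^{\mathrm T}\nabla L(v)|/|s| .
$$

These functions are uniformly bounded and have a common compact support. By dominated convergence, $\int\omega_\eta\to0$ as $\eta\to0$.

Take $v=\beta^{\mathrm T}x_{ij}/h$ and $s=\delta^{\mathrm T}(x_i-x_j)/h$. For large $n$ we have $|s|\le C|\delta|/h\le\eta$, and hence

$$
\frac h{|\delta|}\|T_b^Lz-T^Lz\|\le C\sum_{l=1}^d\big\{\|T^{\partial_lL}z\|+\|T^{\partial_lL}(xz)\|\big\}+C\big\|T^{\omega_\eta}|z|\big\| .
$$

The right side does not depend on $b$. Since $\int\partial_lL=0$, part (a) bounds it by $C\int\omega_\eta+o_p(1)$. Let $\eta\to0$. ∎

We record two consequences for ratios. First, for square-integrable $z$,

$$
\|W_bz-E(z\mid U)\|=o_p(1). \tag{A.4}
$$

Indeed, $\hat f_b\{W_bz-E(z\mid U)\}=\{T_b^Kz-r_z(U)\}-E(z\mid U)\{\hat f_b-f(U)\}$. Both braces on the right tend to zero in norm by Lemma 3. The second is also bounded, so truncating the square-integrable factor $E(z\mid U)$ proves (A.4).

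Second, put $M(v)=vK(v)$. Then

$$
\|\Delta\alpha\|=o_p(|\delta|/h),\qquad \|T_b^M1/\hat f_b-T^M1/\hat f\|=o_p(|\delta|/h). \tag{A.5}
$$

To see this, write

$$
\frac{T_b^Lz}{\hat f_b}-\frac{T^Lz}{\hat f}=\frac{T_b^Lz-T^Lz}{\hat f_b}-\frac{T^Lz}{\hat f}\cdot\frac{\hat f_b-\hat f}{\hat f_b}.
$$

For $(L,z)=(K,\alpha)$ and $(M,1)$, the coordinates of $T^Lz/\hat f$ are bounded by Lemma 2, so Lemma 3(b) applies.

### A.3. Proof of Theorem 1

By (1), $E(\epsilon\mid x)=0$ and $E(\xi\mid U,Y)=0$, and the corresponding conditional variances are bounded by (C3). In particular, $\psi_\beta=\epsilon\xi$ has mean zero and finite variance.

*The matrix $A$.* Differentiate the two factors of $\psi_b$ at $\beta$ in the direction $\delta$, by the chain rule. The derivative of the first is

$$
z_\delta=x^{\mathrm T}\delta\{\dot g-\nabla\mu(U)\}
$$

plus a function of $U$, and that function is orthogonal to $\xi$. The derivative of the second is a function of $x$, which is orthogonal to $\epsilon$. Thus

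$$
A\operatorname{vec}(\delta)=E(z_\delta\,\xi). \tag{A.6}
$$

Only this formula is used below. It may serve as the definition of $A$ if the regressions are not assumed differentiable in $b$.

*Step 1: the value at $\beta$.* Put $e_g=Wg-\mu$ and $e_\alpha=W\alpha-a$. We have

$$
\hat f e_\alpha=\{T^K\alpha-(K_h*r_\alpha)(U)\}-a\{\hat f-(K_h*f)(U)\}+\rho_\alpha(U).
$$

Lemma 3(a) and (A.1) give $\|e_\alpha\|^2=o_p(n^{-1/2})$, and the same holds for $e_g$. Now

$$
S(\beta)=\bar\psi-\langle\epsilon,e_\alpha\rangle-\langle e_g,\xi\rangle+\langle e_g,e_\alpha\rangle. \tag{A.7}
$$

Given all the $x_i$, the vector $e_\alpha$ is fixed and the $\epsilon_i$ are independent and centered. Chebyshev's inequality gives $\langle\epsilon,e_\alpha\rangle=O_p(n^{-1/2}\|e_\alpha\|)$. Conditioning on all the $(U_i,Y_i)$ likewise gives $\langle e_g,\xi\rangle=O_p(n^{-1/2}\|e_g\|)$. The last term is at most $\|e_g\|\|e_\alpha\|$ in absolute value. Hence $S(\beta)=\bar\psi+o_p(n^{-1/2})$.

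*Step 2: the first term of (4).* Since $q_b=\alpha-W_b\alpha-W_b^{\mathrm T}\alpha+W_b^{\mathrm T}W_b\alpha$, Lemma 2 gives $|q_{b,i}-q_{b',i}|\le C|b-b'|/h$. Conditionally on the covariates, apply Lemma 1 to

$$
\zeta_i(b)=\frac{\epsilon_i(q_{b,i}-q_{\beta,i})}{n^{-1/2}+|\delta|},\qquad F_i=C|\epsilon_i|/h .
$$

These functions are centered and have Lipschitz constants at most $2\sqrt nF_i$. Because $\log n/(nh^2)\to0$, we obtain

$$
\langle\epsilon,q_b-q_\beta\rangle=o_p(n^{-1/2}+|\delta|).
$$

*Step 3: the second term of (4).* We have $(R\mu)_i=\sum_jW_{ij}(\mu_i-\mu_j)=O(h)$, because $W_{ij}=0$ unless $|U_i-U_j|\le Ch$. By (A.5) and the Cauchy–Schwarz inequality, $\langle R\mu,\Delta\alpha\rangle=o_p(|\delta|)$.

*Step 4: the third term of (4).* The rows of $\Delta$ sum to zero, and their absolute sums are at most $C\min\{1,|\delta|/h\}$. Also, $\Delta_{ij}=0$ unless $|U_i-U_j|\le C(h+|\delta|)$. Taylor's formula therefore gives

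$$
(\Delta\mu)_i=\sum_j\Delta_{ij}(\mu_j-\mu_i)=-\nabla\mu(U_i)^{\mathrm T}\sum_j\Delta_{ij}\beta^{\mathrm T}x_{ij}+O\{|\delta|(h+|\delta|)\}.
$$

Writing $\beta=b-\delta$ in the part of the sum that involves $W_b$, we have exactly

$$
\sum_j\Delta_{ij}\beta^{\mathrm T}x_{ij}=h\big(T_b^M1/\hat f_b-T^M1/\hat f\big)_i-\delta^{\mathrm T}(R_bx)_i .
$$

By (A.5) and (A.4), it follows that, in the norm $\|\cdot\|$,

$$
\Delta\mu=\{x-E(x\mid U)\}^{\mathrm T}\delta\,\nabla\mu(U)+o_p(|\delta|).
$$

Next, (C5) and dominated convergence give $\|g_b-g-x^{\mathrm T}\delta\dot g\|=o_p(|\delta|)$. The operators $R_b$ are uniformly bounded. Applying (A.4) to the entries of $x\dot g^{\mathrm T}$ and to $\alpha$, we get, in norm,

$$
R_b(g_b-g)-\Delta\mu=z_\delta-E(z_\delta\mid U)+o_p(|\delta|),\qquad R_b\alpha=\xi+o_p(1).
$$

Since $z_\delta$ is linear in $\delta$, the law of large numbers applies to its finitely many coefficients. The third term of (4) is thus

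$$
E[\{z_\delta-E(z_\delta\mid U)\}\xi]+o_p(|\delta|)=A\operatorname{vec}(\delta)+o_p(|\delta|),
$$

by (A.6). Steps 1–4 prove part (a).

*Part (b).* Put $\hat\delta=\hat\beta-\beta$. In both cases $\hat\delta=o_p(h)$, because $nh^2\to\infty$. Hence $|\hat\delta|\le t_n$ with probability tending to one, for some deterministic $t_n=o(h)$. By (3),

$$
A\operatorname{vec}(\hat\delta)=-\bar\psi+o_p(n^{-1/2}+|\hat\delta|).
$$

Under (2), this implies $\hat\delta=O_p(n^{-1/2})$. In both cases, then, $\sqrt nA\operatorname{vec}(\hat\delta)=-\sqrt n\,\bar\psi+o_p(1)$, and the central limit theorem applies.

*Part (c).* Let $A_0$ be the invertible linear map $\delta\mapsto A\operatorname{vec}(\delta)$ on $\Theta-\beta$. Choose $t_n=o(h)$ with $\sqrt n\,t_n\to\infty$. On the ball of radius $t_n$ in $\Theta-\beta$, the map $\delta\mapsto\delta-A_0^{-1}S(\beta+\delta)$ is continuous, and by (3) it is uniformly $o_p(t_n)$. With probability tending to one it maps the ball into itself, so Brouwer's theorem gives a zero of $S$. The argument for (b) gives its rate. ∎

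### A.4. Proof of Proposition 1

The proof of (3) used $t_n=o(h)$ only to establish (A.3) and Lemma 3(b). The latter was needed only for $z=1$, $\alpha$, and the entries of $x$ and $x\dot g^{\mathrm T}$. Condition (C7) gives (A.3) directly.

For Lemma 3(b), note that by (A.2), uniformly in $i$ and $b$,

$$
(T_b^Lz)_i=\int L(v)\,r_{b,z}(b^{\mathrm T}x_i-hv)\,dv+o_p(1).
$$

By (C7), the supremum over $|\delta|\le t_n$ of the distance from this integral to $r_z(U_i)\int L$ is bounded and tends to zero almost surely. It therefore tends to zero in mean square. Thus $\sup_b\|T_b^Lz-T^Lz\|=o_p(\tau_n)$ for some deterministic $\tau_n\to0$.

This proves Lemma 3(b) for $|\delta|\ge\tau_nh$, and the original proof covers $|\delta|\le\tau_nh$. Hence (3) holds. The proof of Theorem 1(b) now applies with any $t_n\to0$. ∎

### A.5. Proof of Proposition 2

Here $d=1$, $m=2$, $a(u)=\mu(u)=u$ and $\xi=X_2$. Conditions (1) and (C1)–(C5) are immediate, and (A.6) gives $A\operatorname{vec}(\delta)=-t$, so (2) holds. Also $K_h*f\ge f/2$ on $\mathcal U$.

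The second part of (A.1) was needed only for the last term of (A.7), since (A.4) suffices for the two middle terms. Therefore, uniformly in $|t|\le t_n=o(h)$,

$$
S(b)=\bar\psi+\langle e_g,e_\alpha\rangle-t+o_p(n^{-1/2}+|t|).
$$

Let $D(u)=(K_h*r_g)(u)/(K_h*f)(u)-u$. Since $r_\alpha=r_g$, Lemma 3(a) shows that both $e_g$ and $e_\alpha$ are within $O_p\{(nh)^{-1/2}\}=o_p(h^{3/2})$ of $D(U)$ in norm.

By symmetry of $K$, the function $D$ vanishes at distance $h$ or more from the endpoints of $\mathcal U$. At distance $hs$ from an endpoint, with $0\le s<1$, we have $|D|=h\phi(s)$ for a fixed positive bounded function $\phi$. Hence $ED^2(U)=c_0h^3$ with $c_0>0$. The variance of $\|D(U)\|^2$ is $O(h^5/n)=o(h^6)$, so

$$
\langle e_g,e_\alpha\rangle=c_0h^3\{1+o_p(1)\}.
$$

Since $n^{-1/2}=o(h^3)$, we conclude that

$$
S(b)=c_0h^3-t+o_p(h^3+|t|).
$$

With probability tending to one, this continuous function changes sign on $[0,2c_0h^3]$. Every solution with $\hat t=o_p(h)$ satisfies $\sqrt n\,\hat t=c_0n^{1/14}\{1+o_p(1)\}$, which diverges. ∎
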